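\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\sign}{\mathop{\rm sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal adaptive controllers need not exist in the $\ell_1$ setting, and nearly optimal ones can need exponentially long transients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive controllers of the $\ell_1$ theory reproduce, to any prescribed accuracy, the steady-state output bound $J$ that is guaranteed for a plant with known parameters. This paper asks whether the tolerance can be removed and how long it takes to meet it. Three negative answers are proved for explicit families of SISO plants, and each holds for all deterministic causal controllers. First, for any positive gains of the output and control perturbations with sum at most $1/10$, there are two minimum-phase plants for which no controller guarantees $J$ when the bound of the external disturbance is unknown. Relative accuracy $\varepsilon$ then costs of the order of $1/\varepsilon$ bursts of a fixed height, and this order is sharp. Second, with an unknown disturbance bound and no perturbations, no optimal controller exists for a one-parameter family of nonminimum-phase plants arbitrarily close to a pure delay. Third, let all bounds be known, let the control perturbation have a positive gain of at most a tenth of the output one, and let the perturbation memory be long enough. Then, on a family of minimum-phase plants of order $O(N)$, every controller can be made to exceed $J$ by a relative amount of order $1/N$ exponentially many times. With a stability margin of order $1/N$, a doubly exponential overshoot can be forced.
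\end{abstract}

\section{Introduction}

A central result of stochastic adaptive control is that ignorance of the parameters costs nothing in the limit. Self-tuning controllers attain exactly the optimal average cost for minimum-phase plants \cite{grc81,gc91}, and cost-biased estimation extends this to general quadratic criteria \cite{kb82,ck98}. The deterministic counterpart of this question concerns bounded disturbances and the upper limit of the absolute value of the output. For a minimum-phase plant with a known disturbance bound it is handled by estimators with a dead zone \cite{ol87,by92}.

The general question was taken up by Sokolov, first for disturbances with an unknown bound \cite{sok85} and then within the $\ell_1$ theory of robust control \cite{kp91}, with perturbations of unknown gains \cite{sok01}. His controllers select, among the models that agree with the data, one with the best guaranteed performance. They approach the bound for the known plant as closely as desired, although the plant cannot be identified. Later work is aimed at making this approach tractable \cite{sok21,sok22,sok23}. In \cite{sok22}, which is the starting point of the present paper, the estimation problem for a minimum-phase plant under coprime factor perturbations is reduced to linear-fractional programming. The resulting guarantee depends on two additional hypotheses about the closed-loop trajectory.

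Two questions remain. The guarantees in \cite{sok85,sok01,sok22} contain a positive tolerance, so it is natural to ask whether an exactly optimal adaptive controller exists, as it does in the stochastic theory. Also, the convergence in \cite{sok22} is proved by a packing argument, which allows exponentially many corrections, while the reported simulations need only a few dozen. One would like to know whether some controller reaches the prescribed accuracy after polynomially many failures, with no hypotheses about the trajectory. We show that in general the answer to both questions is no.

Known limitations of adaptive control are of other kinds. Bursts have been constructed for wide classes of estimation algorithms \cite{tsa97}, whereas the bounds below cover arbitrary feedback. The threshold in \cite{xg00} concerns unknown nonlinearities. Worst-case identification in the $\ell_1$ norm needs exponentially long experiments \cite{dtt93,pt94}, but a controller need not identify the plant. The exponential lower bound of \cite{ch21} concerns the accumulated cost of controlling a completely unknown system. For deterministic plants whose only uncertainty is in the parameters, the performance of the known plant can be approached arbitrarily closely \cite{fg03}. Closest to our measures of the transient are \cite{ho21}, which bounds the number of violations from above when a robustness margin is given, and \cite{ho26}, which finds the exact minimax peak for a first-order plant with a known disturbance bound.

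The contributions of the paper are the following. All of them concern deterministic causal controllers with unlimited memory and computing power.
\begin{enumerate}
\item
The problem of \cite{sok22} need not have an exact solution, even when the perturbation gains are known and arbitrarily small, the nominal model is one of two known minimum-phase models, and the disturbance bound is only known to lie in $[1,2]$. In this example the least worst-case number of bursts of a fixed height that is compatible with relative accuracy $\varepsilon$ is of exact order $1/\varepsilon$ (Theorem \ref{th1}).
\item
Exact optimality also fails in the classical problem with a bounded disturbance of unknown size and no perturbations. The example is a one-parameter family of stable nonminimum-phase plants of order 11. It persists however short the prior interval of the parameter around zero is (Theorem \ref{th2}).
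\item
With a small control perturbation of sufficiently long memory, and with all bounds known, relative accuracy of order $1/N$ for minimum-phase plants of order $O(N)$ can require $e^{\Omega(N)}$ violations. With a stability margin of order $1/N$ the overshoot can be $\exp(e^{\Omega(N)})$ (Theorem \ref{th3} and Corollary \ref{cor}).
\end{enumerate}

Section \ref{ps} states the problem. Section \ref{cons} collects facts about models that agree with the data. Sections \ref{mp}, \ref{nmp} and \ref{exp} contain the three results, and Section \ref{con} concludes.

\textit{Notation:}

\noindent
$x_s^t=(x_s,\ldots,x_t)$ and $|x_s^t|=\max_{s\le k\le t}|x_k|$ for a real sequence $x$.\\
$\|x\|_{ss}=\limsup_{t\to\infty}|x_t|$.\\
$(Fx)_t=\sum_k F_kx_{t-k}$ and $\|F\|=\sum_k|F_k|$ for $F(\lambda)=\sum_{k\ge0}F_k\lambda^k$.\\
$q^{-1}$ is the backward shift.

\section{Problem statement}
\label{ps}

\subsection{System description}

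The plant is
\begin{equation}
\label{plant}
a(q^{-1})y_{t+1}=b(q^{-1})u_t+v_{t+1},\qquad t=0,1,\ldots,
\end{equation}
where $a(\lambda)=1+a_1\lambda+\dots+a_n\lambda^n$ and $b(\lambda)=b_1+\dots+b_m\lambda^{m-1}$. The vector of coefficients is denoted by $\xi$. The initial data are zero, which only strengthens the lower bounds. The total disturbance $v$ is \emph{admissible} if
\begin{equation}
\label{v}
|v_t|\le\delta^w+g_t,\qquad
g_t:=\delta^y|y_{t-\mu}^{t-1}|+\delta^u|u_{t-\mu}^{t-1}| .
\end{equation}
Here $\delta^w>0$ bounds the external disturbance, $\delta^y,\delta^u\ge0$ are the gains of the output and control perturbations, and $\mu\ge\max(n,m)$ is their known memory. This is the disturbance model of \cite{sok22}. Indeed, if $v_t=\rho_t(\delta^w+g_t)$ with $|\rho_t|\le1$, the three summands are a bounded signal and two strictly causal operators with the required gains and memory. We write $\theta=(\xi,\delta^w,\delta^y,\delta^u)$, or $(\xi,\delta^w)$ when the gains are fixed.

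Every plant in this paper satisfies $a=1+\lambda bG^\xi$ for some $G^\xi$ with $\|G^\xi\|<\infty$. This is automatic for a \emph{minimum-phase} plant, that is, when $b$ has no roots in the closed unit disk. Equation (\ref{plant}) then becomes
\begin{equation}
\label{pred}
y_{t+1}=e^\xi_t+v_{t+1},\qquad e^\xi:=b\,(u-G^\xi y).
\end{equation}

\subsection{Performance for known parameters}

Suppose that $\delta^y+\delta^u\|G^\xi\|<1$. The controller $u=G^\xi y$ gives $y=v$, and induction on $t$ shows that
\[
|y_t|\le J(\theta):=\frac{\delta^w}{1-\delta^y-\delta^u\|G^\xi\|}\qquad\text{for all }t .
\]
The number $J(\theta)$ is the control criterion of \cite{sok22}. Without perturbations it equals $\delta^w$, and no controller can guarantee less.

\subsection{Problem formulation}

A \emph{controller} is any sequence of maps $u_t=U_t(y_1^t)$. It is \emph{$\varepsilon$-optimal} on a set $\Theta$ if
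\[
\|y\|_{ss}\le(1+\varepsilon)J(\theta)
\]
for every $\theta\in\Theta$ and every admissible $v$. It is \emph{optimal} if this holds with $\varepsilon=0$. The controller may depend on $\Theta$ in any way, and no rate of convergence is required. The problem is to decide whether optimal controllers exist, and how often an $\varepsilon$-optimal controller must fail before it settles. A negative result for $\Theta$ holds for every larger set.

\section{Consistent models}
\label{cons}

Fix a controller. A \emph{history} is a finite sequence $y_1^t$. It determines $u_0^t$, the predictions $e^\xi_t$ and the number $g_{t+1}$. An output $y_{t+1}$ is \emph{compatible} with $\theta$ if $|y_{t+1}-e^\xi_t|\le\delta^w+g_{t+1}$. A finite or infinite output sequence is \emph{consistent} with $\theta$ if each of its terms is compatible with $\theta$. By (\ref{pred}), the consistent sequences are exactly those that the plant $\theta$ can produce under admissible disturbances. We may therefore construct the outputs first and name the true plant afterwards. An \emph{extension} of a history is a strictly longer history that begins with it. The added outputs are called \emph{new}.

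The first statement shows that a positive tolerance can always be met. Its idea is that of \cite{sok85,sok01}, and the proof is included for completeness.

\begin{proposition}
\label{prop}
Let $\Theta$ be compact, let $G^\xi$ be continuous on it in the norm $\|\cdot\|$, and let $\delta^y+\delta^u\|G^\xi\|<1$ on $\Theta$. Then an $\varepsilon$-optimal controller exists for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
Take a small $\rho>0$ and a finite $\rho/2$-net of $\Theta$ in the $\ell_1$ distance. Increase the three bounds $\delta^w,\delta^y,\delta^u$ of each net point by $\rho$, and list the resulting models in order of increasing $J$. Apply $u_t=(G^{\hat\xi}y)_t$ for the first model $\hat\theta$ that is consistent with the history. The model obtained from the net point nearest to $\theta$ is always consistent. Hence $\hat\theta$ is eventually constant, and $J(\hat\theta)\le(1+\varepsilon)J(\theta)$ if $\rho$ is small enough. For large $t$ we have $e^{\hat\xi}_t=0$, so $y_t$ obeys the bound (\ref{v}) of the model $\hat\theta$. This implies first that $y$ is bounded and then that $\|y\|_{ss}\le J(\hat\theta)$.
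\end{proof}

The next lemma turns an asymptotic guarantee into a guarantee for all continuations of one history. It is the locking sequence argument of inductive inference \cite{bb75}.

\begin{lemma}
\label{lock}
Let the controller ensure $\|y\|_{ss}<Y$ for the plant $\theta$ and all admissible $v$. Every nonempty set $\mathcal P$ of histories consistent with $\theta$ contains a history $H$ such that no extension of $H$ in $\mathcal P$ ends with an output of modulus greater than $Y$.
\end{lemma}
\begin{proof}
Otherwise successive extensions give an infinite sequence that is consistent with $\theta$ and has $|y_t|>Y$ infinitely often.
\end{proof}

Now consider two plants $\xi^s$, $s=\pm1$, with common gains and predictions $e^s_t$. For a given $d>0$ put $h_t=d+g_t$. The outputs compatible with both models $(\xi^\pm,d)$ form the interval
\[
I_t=\big[\max_se^s_t-h_{t+1},\ \min_se^s_t+h_{t+1}\big].
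\]

\begin{lemma}
\label{two}
Let $|e^+_t-e^-_t|\le2h_{t+1}$.

1) If $I_t\subset[-Y,Y]$, then $\min_se^s_t\le Y-h_{t+1}$ and $\max_se^s_t\ge h_{t+1}-Y$.

2) Let $r,\chi\in\{\pm1\}$ and $\chi(e^r_t-e^{-r}_t)\ge\eta>0$. If all outputs compatible with both $(\xi^r,d+\eta)$ and $(\xi^{-r},d)$ lie in $[-Y,Y]$, then
$\chi e^r_t\ge\eta+h_{t+1}-Y$.
\end{lemma}
\begin{proof}
For the first statement use the endpoints of the nonempty interval $I_t$. For the second use the output $e^r_t-\chi(h_{t+1}+\eta)$, which is compatible with both models.
\end{proof}

\section{Nonexistence of an optimal controller for minimum-phase plants}
\label{mp}

We construct two models such that a suitable test signal prevents the controller from passing from one to the other without a burst. The disturbance then makes the model in use slightly worse than its rival. The controller must either accept a small permanent loss or produce a burst of a fixed height, after which the construction starts again.

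Let $\delta^y,\delta^u>0$ and $\delta:=\delta^y+\delta^u\le1/10$. Put
\[
W=1000,\qquad \beta=\min\Big\{\frac1W,\frac{\delta^y}4,\frac{\delta^u}4\Big\},\qquad
c=\frac{\delta^u\beta^2}W,\qquad B(\lambda)=\frac1W\sum_{k=0}^{W-1}\lambda^{12k+6}.
\]
Define the plants $\xi^s$, $s=\pm1$, by
\[
b^s=1-s\beta B,\qquad G^s=\frac{1-s\beta}2+\frac{1+s\beta}2\,\lambda^3,\qquad a^s=1+\lambda b^sG^s .
\]
Every plant on the segment joining $\xi^+$ and $\xi^-$ is minimum phase, so this segment is a prior polytope of the kind allowed in \cite{sok22}. Since $\|G^s\|=1$, we have $J=\delta^w/(1-\delta)$. In this section a \emph{burst} is an instant with $|y_t|>(1+c/2)J(\theta)$.

\begin{theorem}
\label{th1}
Let $\Theta$ consist of the models $(\xi^s,\delta^w)$ with $s=\pm1$ and $1\le\delta^w\le2$.

1) No controller is optimal on $\Theta$.

2) If a controller is $\varepsilon$-optimal on $\Theta$ with $\varepsilon>0$, then for some $\theta\in\Theta$ and some admissible $v$ it has at least $\lfloor c\delta^u/(16\varepsilon)\rfloor$ bursts.

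3) For $0<\varepsilon\le c/4$ there is an $\varepsilon$-optimal controller that always has at most $C/\varepsilon$ bursts, where $C$ depends only on $\delta^y,\delta^u,\mu$.
\end{theorem}

The main step is the following lemma.

\begin{lemma}
\label{burst}
Let the controller be $\varepsilon$-optimal on $\Theta$ with $\varepsilon\ge0$. Let $1\le d\le2$ and $\varepsilon/\delta^u<\eta\le c$. Every history $H$ consistent with both $(\xi^\pm,d)$ has an extension that is consistent with both $(\xi^\pm,(1+2\eta)d)$ and ends with an output of modulus greater than $(1+c)d/(1-\delta)$.
\end{lemma}

\begin{proof}
Choose the unit of measurement so that $d=1-\delta$. Then $J=1$ and $d+\eta\le(1+2\eta)d$. Put
\[
\tau_t=u_t-\frac{y_t+y_{t-3}}2,\qquad f_t=\frac{y_t-y_{t-3}}2,\qquad x^s=u-G^sy=\tau+s\beta f .
\]
Then
\begin{equation}
\label{es}
e^s=x^s-s\beta Bx^s=\tau-\beta^2Bf+s\beta(f-B\tau).
\end{equation}
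By the choice of $\beta$, $|e^+_t-e^-_t|\le4\beta|y_{t+1-\mu}^t|+2\beta|u_{t+1-\mu}^t|\le g_{t+1}$.

Suppose that the lemma is false. Then all new outputs of all extensions of $H$ consistent with $(\xi^\pm,d+\eta)$ lie in $[-1-c,1+c]$. Put $\sigma_t=1+c-h_t$. From the end of $H$ onwards, Lemma \ref{two} gives on these extensions
\begin{equation}
\label{key}
\min_se^s_t\le\sigma_{t+1},\qquad \max_se^s_t\ge-\sigma_{t+1},
\end{equation}
or equivalently
\begin{equation}
\label{key2}
|\tau_t-\beta^2(Bf)_t|\le\beta|f_t-(B\tau)_t|+\sigma_{t+1}.
\end{equation}
The interval $I_t$ has length at least $2d+g_{t+1}$ and lies in $[-1-c,1+c]$. Hence it contains $[-1/2,1/2]$, and $g_{t+1}\le2(c+\delta)$. In particular, the inputs are uniformly bounded.

Consider the rule
\begin{equation}
\label{rule}
y_t=\begin{cases}1/2,& t\equiv0\pmod{12},\\ \max I_{t-1},& t\equiv3,6\pmod{12},\\ 0&\text{otherwise.}\end{cases}
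\end{equation}
It always selects a point of $I_{t-1}$. A \emph{test} is an extension of $H$, consistent with $(\xi^\pm,d+\eta)$, whose new outputs obey (\ref{rule}) except at some \emph{exceptional} instants. These must be more than $12W$ apart and must satisfy $t\not\equiv2\pmod3$. Every test can be continued by (\ref{rule}). An instant $t\equiv6\pmod{12}$ is \emph{regular} if neither $t$ nor $t-3$ is exceptional. Any 24 successive late instants include a regular one.

Define
\[
\sigma=\max\Big\{0,\ \limsup_{t\to\infty}\ \sup_{\text{tests}}\sigma_t\Big\}.
\]
The signs $\lesssim$ and $\gtrsim$ denote inequalities that hold up to an additive term tending to zero as $t\to\infty$, uniformly over tests.

\emph{Step 1: the size of the pulses.}
For large $t\equiv2\pmod3$ we have $f_t=(Bf)_t=0$ and $\tau_t=u_t$. So (\ref{key2}) reads $|u_t|\le\beta|(Bu)_t|+\sigma_{t+1}$. At these instants, therefore, $|u_t|\lesssim\sigma/(1-\beta)$ and $|e^s_t|\lesssim2\sigma$. By (\ref{key}) and the definition of $I_t$,
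\begin{equation}
\label{s1}
\sigma_t\gtrsim-2\sigma,\qquad \max I_{t-1}\gtrsim1+c-3\sigma\qquad(t\equiv0\bmod3).
\end{equation}
Let $t$ be regular. The coefficients of $G^s$ are positive and sum to one, so
\begin{equation}
\label{s2}
(G^sy)_t\gtrsim1+c-3\sigma,\qquad |f_t|\lesssim3\sigma/2 .
\end{equation}
For $t<t'\le t+24$ we have $h_{t'}\ge d+\delta^yy_t+\delta^uu_t$. Hence
\begin{equation}
\label{s3}
\sigma_{t'}\lesssim c+3\delta^y\sigma-\delta^u(u_t-1-c).
\end{equation}

\emph{Step 2: $\sigma$ is small.}
Since $|f_t|\le2$ for large $t$, inequality (\ref{key2}) gives $|\tau_t|\lesssim3\beta+2\sigma$. Substituting this back into (\ref{key2}) gives
$|\tau_t|\lesssim\beta|f_t|+5\beta^2+2\sigma$.
At a regular $t$ the operator $B$ averages over $W$ multiples of 12, and $f=1/4$ at all of them except at most one. Thus
\begin{equation}
\label{s4}
(Bf)_t\ge\frac14-\frac3W,\qquad |(B\tau)_t|\lesssim\frac\beta4+\frac{7\beta}W+2\sigma .
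\end{equation}
By (\ref{es}), $e^s=u-G^sy-s\beta B\tau-\beta^2Bf$. So at a regular $t$,
\begin{equation}
\label{s5}
e^s_t\lesssim(u_t-1-c)+3\sigma-s\beta(B\tau)_t-\frac{\beta^2}4+\frac{3\beta^2}W .
\end{equation}
Together with (\ref{key}) and (\ref{s4}), this gives $u_t-1-c\gtrsim-5\sigma-10\beta^2/W$. Now (\ref{s3}) yields $\sigma\le11c+5\delta\sigma$, and hence $\sigma\le22c$.

\emph{Step 3: the controller is committed to one model.}
Let $t$ be regular. Apply (\ref{s1}) and (\ref{s3}) at $t'=t+3$ to obtain $u_t-1-c\lesssim52\beta^2/W$. By (\ref{s5}),
\[
e^s_t\lesssim-s\beta(B\tau)_t-\beta^2/4+62\beta^2/W .
\]
Hence there is a time $T$, common to all tests, after which $|\tau_t|\le4\beta$ and $\sigma_t\le\beta^2/100$, and after which, at regular instants,
\[
|f_t|\le\beta^2,\qquad e^s_t\le-s\beta(B\tau)_t-\beta^2/6 .
\]
By (\ref{key}), $|(B\tau)_t|\ge\beta/7$ at these instants. After time $T+12W$, the values of $B\tau$ at successive regular instants differ by at most $16\beta/W<\beta/7$. They therefore have the same sign.

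Continue $H$ by (\ref{rule}) up to a regular instant later than $T+12W$, and call the result $H_1$. It is consistent with both $(\xi^\pm,d)$. We have shown that there is a sign $r$ such that, in every test extending $H_1$,
\begin{equation}
\label{mode}
-r(B\tau)_t\ge\beta/7\qquad\text{at all later regular }t .
\end{equation}

\emph{Step 4: the commitment contradicts $\varepsilon$-optimality.}
Choose $\varepsilon'$ with $\varepsilon<\varepsilon'<\delta^u\eta$. Let $\mathcal P$ be the set of tests that extend $H_1$ and are consistent with $(\xi^{-r},d)$. Apply Lemma \ref{lock} to $\mathcal P$ with $Y=1+\varepsilon'$, and continue the resulting history forever by (\ref{rule}). The rest of the proof concerns this single trajectory.

Let $t$ be large and $t+1\not\equiv2\pmod3$. Any output compatible with $(\xi^r,d+\eta)$ and $(\xi^{-r},d)$ could be appended at time $t+1$ to give a member of $\mathcal P$. So both parts of Lemma \ref{two} apply with $Y=1+\varepsilon'$. Put
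\[
\sigma'_t=1+\varepsilon'-h_t,\qquad\sigma'=\max\{0,\limsup\sigma'_t\}.
\]
Step 1 used (\ref{key}) only for $t\equiv2\pmod3$. Hence (\ref{s1})--(\ref{s3}) hold on this trajectory with $\varepsilon',\sigma'_t,\sigma'$ in place of $c,\sigma_t,\sigma$.

Put $\chi_t=r$ for $t\equiv0$ and $\chi_t=1$ for $t\equiv6\pmod{12}$. By (\ref{es}),
\[
\chi_t(e^r_t-e^{-r}_t)=2\beta r\chi_t\big(f_t-(B\tau)_t\big)\ge\beta^2/4\ge\eta .
\]
For $t\equiv0$ the first inequality follows from $f_t=1/4$ and $|(B\tau)_t|\le4\beta$. For $t\equiv6$ it follows from (\ref{mode}) and $|f_t|\le\beta^2$. The second part of Lemma \ref{two} now gives $\chi_te^r_t\ge\eta-\sigma'_{t+1}$.

On multiples of 6 define the bounded sequence $z_t=\chi_tx^r_t$. Since $\chi_t\chi_{t-12k-6}=r$, the last inequality is
\[
z_t-\beta(Bz)_t\ge\eta-\sigma'_{t+1}.
\]
The operator $B$ is an average, so $\liminf z_t\ge(\eta-\sigma')/(1-\beta)\ge\eta-2\sigma'$. At regular instants $u_t=z_t+(G^ry)_t$, and (\ref{s2}) gives $u_t-1-\varepsilon'\gtrsim\eta-5\sigma'$. By (\ref{s3}),
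\[
\limsup\sigma'_t\le\varepsilon'-\delta^u\eta+5\delta\sigma'<\sigma'/2 .
\]
Thus $\sigma'=0$ and $\limsup\sigma'_t<0$. This contradicts the first inequality in (\ref{s1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Start from the empty history and $d=1$. Apply Lemma \ref{burst} repeatedly, with numbers $\eta_k>\varepsilon/\delta^u$ whose sum is at most $c/8$. The resulting sequence is consistent with $\theta=(\xi^+,1+c/3)$, because $\prod(1+2\eta_k)\le e^{c/4}\le1+c/3$. Each application produces an output of modulus greater than
\[
\frac{1+c}{1-\delta}\ge(1+c/2)J(\theta).
\]
If $\varepsilon=0$, the sequence $\eta_k$ can be infinite, which contradicts optimality. If $\varepsilon>0$, take $\eta_k=2\varepsilon/\delta^u$. This proves the first two statements.

For the third we use hysteresis switching \cite{mmg92}. Let $d^s_t$ be the least $d\ge1$ for which $y_1^t$ is consistent with $(\xi^s,d)$. Keep a current sign $s$, reverse it whenever $d^s_t>(1+\varepsilon)d^{-s}_t$, and then apply $u_t=(G^sy)_t$. The number $\min_sd^s_t$ lies in $[1,\delta^w]$ and grows by a factor of at least $1+\varepsilon$ between successive reversals. So there are $O(1/\varepsilon)$ reversals.

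The true prediction has modulus at most $3\beta|y_0^t|$, and $|u_t|\le|y_0^t|$. By induction, $|y_t|\le2/(1-\delta-3\beta)\le3$. From $12W$ steps after a reversal until the instant before the next one, the prediction of the current model is zero, and
\[
|y_t|\le(1+\varepsilon)\delta^w+\delta|y_{t-\mu-3}^{t-1}| .
\]
The excess of $|y_t|$ over $(1+\varepsilon)J$ thus decreases geometrically there, and likewise before the first reversal. Hence the controller is $\varepsilon$-optimal, and for $\varepsilon\le c/4$ each such stretch contains a bounded number of bursts.
\end{proof}

\textit{Remark 1.} The tolerance in \cite{sok22} comes from the dead zone of the estimator. Theorem \ref{th1} shows that no other design can remove it in general. It also shows that a smaller tolerance has a real price, since the height of the bursts does not decrease with $\varepsilon$ while their number grows.

\section{Nonexistence of an optimal controller without perturbations}
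\label{nmp}

Now let $\delta^y=\delta^u=0$. For a real parameter $\vartheta$ consider the plant
\begin{equation}
\label{fam}
b^\vartheta=\lambda^{10}+\vartheta(\lambda^8+\lambda^6+\lambda^2-1),\qquad G^\vartheta=\vartheta,\qquad a^\vartheta=1+\vartheta\lambda b^\vartheta .
\end{equation}
For $\vartheta=0$ it is the pure delay $y_{t+1}=u_{t-10}+v_{t+1}$. For small $\vartheta$ it is stable, and the roots of $b^\vartheta$ lie inside the unit disk. The static feedback $u_t=\vartheta y_t$ stabilizes it and attains the least possible bound $J=\delta^w$.

\begin{theorem}
\label{th2}
For every $\vartheta_0>0$, no controller ensures $\|y\|_{ss}\le\delta^w$ for all plants (\ref{fam}) with $|\vartheta|\le\vartheta_0$, all $\delta^w\in[1,2]$ and all $v$ with $|v_t|\le\delta^w$.
\end{theorem}

By Proposition \ref{prop}, $\varepsilon$-optimal controllers exist here for every $\varepsilon>0$. The proof has to deal with a new possibility, namely that a large input identifies $\vartheta$ as accurately as desired. We first treat the case in which no large input is used.

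\begin{lemma}
\label{burst2}
There is an absolute constant $\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$ and $0<\eta\le\beta^3$. Let the controller be optimal for both models $(\pm\beta,d)$, and let $H$ be consistent with them. Suppose that in $H$, and in each of its extensions consistent with both $(\pm\beta,(1+\eta)d)$, the last 11 inputs and outputs have modulus at most $7d$. Then one of these extensions ends with an output of modulus greater than $(1+\beta^3)d$.
\end{lemma}

\begin{proof}
Take $d=1$ and suppose the contrary. All constants in $O(\cdot)$ are absolute. Put
\[
(\Lambda x)_t=x_{t+2}+x_{t+4}+x_{t+8}-x_{t+10},\qquad x^s=u-s\beta y .
\]
The prediction of the plant $\vartheta=s\beta$ is
\begin{equation}
\label{e2}
e^s_{t+10}=x^s_t+s\beta(\Lambda x^s)_t=u_t-\beta^2(\Lambda y)_t+s\beta\big((\Lambda u)_t-y_t\big).
\end{equation}
The two predictions differ by at most $70\beta\le1/4$. So $I_t$ has length at least $7/4$ and lies in $[-1-\beta^3,1+\beta^3]$. Hence it contains $[-1/2,1/2]$. Lemma \ref{two} gives
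\begin{equation}
\label{k2}
|u_t-\beta^2(\Lambda y)_t|\le\beta|(\Lambda u)_t-y_t|+\beta^3 .
\end{equation}

Call the multiples of 6 \emph{pulse} instants and the other even instants \emph{idle}. A \emph{test} is now an extension of $H$, consistent with $(\pm\beta,1+\eta)$, whose new outputs equal $\pm1/2$ at pulse instants and zero at idle instants. Outputs at odd instants are unrestricted. Every test can be continued by outputs from $I_t$, with any signs of the later pulses. Below, $t$ is even and later than the end of $H$.

At a pulse instant $\Lambda$ involves only idle instants, so $(\Lambda y)_t=0$. At an idle instant it involves two idle instants and the next two pulses. It takes their sum if $t\equiv4$ and their difference if $t\equiv2\pmod6$. In particular $|(\Lambda y)_t|\le1$.

Taking the supremum of $|u_t|$ over $t$ and over tests in (\ref{k2}) gives $u_t=O(\beta)$. Two further applications give $u_t=O(\beta^2)$ at idle instants and then
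\begin{equation}
\label{up}
|u_t|\le\beta/2+O(\beta^3)\qquad\text{at pulse instants.}
\end{equation}
At an idle instant, (\ref{k2}) now gives $|u_t-\beta^2(\Lambda y)_t|\le\beta^2+O(\beta^3)$. The input $u_t$ is chosen before the next two pulses, and these can make $(\Lambda y)_t$ equal to $1$ or to $-1$. Therefore $u_t=O(\beta^3)$ at idle instants.

Write $u_j=\beta m_jy_j$ at pulse instants $j$. By (\ref{up}), $|m_j|\le1+O(\beta^2)$. For successive pulses $j$ and $j+6$, one of the instants $t=j-2$, $t=j-4$ has $|(\Lambda y)_t|=1$. There (\ref{k2}) gives $|m_j+m_{j+6}|\ge2-O(\beta)$. Hence, from the second new pulse onwards,
\begin{equation}
\label{mode2}
m_j=r+O(\beta)
\end{equation}
with a sign $r$ that does not change along the test.

Fix a test $H_1$ that contains two new pulses and is consistent with $(\pm\beta,1)$. It determines $r$. Let $\mathcal P$ be the set of tests that extend $H_1$ and are consistent with $(-r\beta,1)$. Let $H_2$ be given by Lemma \ref{lock} with $Y=1+\eta/2$. Write $x=x^r$ and define the finite numbers
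\[
P=\sup_{t\text{ idle}}|x_t|,\qquad Q=\sup_{t\text{ pulse}}\ r\sign(y_t)\,x_t .
\]
The suprema are over all extensions of $H_2$ in $\mathcal P$ and all instants after $H_2$.

At a pulse instant, (\ref{e2}) gives $e^r_{t+10}-e^{-r}_{t+10}=-2r\beta y_t+O(\beta^3)$. The second part of Lemma \ref{two} applies with $\chi=-r\sign y_t$ and gives $\chi\big(x_t+r\beta(\Lambda x)_t\big)\ge\eta/2$. Hence $Q\le4\beta P$.

At an idle instant choose $\chi=\pm1$ with $\chi x_t=-|x_t|$, and continue the test from time $t$ so that $(\Lambda y)_t=\chi$. By (\ref{e2}) and (\ref{mode2}), $e^r_{t+10}-e^{-r}_{t+10}=2\beta^2\chi+O(\beta^3)$. Lemma \ref{two} again gives $\chi\big(x_t+r\beta(\Lambda x)_t\big)\ge\eta/2$. Each of the two pulse instants $j$ enters $\Lambda$ with the coefficient $\chi\sign y_j$. Thus
\[
|x_t|\le2\beta Q+2\beta P-\eta/2 .
\]
It follows that $(1-2\beta-8\beta^2)P\le-\eta/2$, which is impossible because $P\ge0$.
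\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Suppose that such a controller exists. We claim that, for $1\le d<d'\le2$, every history consistent with the model $(0,d)$ has an extension that is consistent with $(0,d')$ and ends with an output of modulus greater than 4. Applying the claim along an increasing sequence of bounds gives an infinite sequence consistent with $(0,2)$ and having $\|y\|_{ss}\ge4$. This is a contradiction, so it remains to prove the claim.

First continue the history by $y_{t+1}=u_{t-10}$. By optimality, the outputs and hence the inputs eventually have modulus at most 3. Stop when this is true of the last 11 of each, and call the result $H$. Put $d_0=(d+d')/2$. Choose $0<\beta\le\min\{\beta_0,\vartheta_0,1/4\}$ so small that $H$ is consistent with $(\pm\beta,d_0)$ and that $d_1=(1+\beta^3/2)d_0$ satisfies $d_1+30\beta\le d'$.

Consider the extensions of $H$ that are consistent with $(\pm\beta,d_1)$. As long as the inputs have modulus at most 4, induction based on (\ref{e2}) gives
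\begin{equation}
\label{near}
|e^s_t-u_{t-10}|\le30\beta,\qquad|y_{t+1}|\le7 .
\end{equation}
Suppose that no later input of any such extension exceeds 4 in modulus. Then Lemma \ref{burst2} can be applied infinitely many times, starting from $d_0$, with $\prod(1+\eta_k)\le1+\beta^3/2$. The result is consistent with $(\beta,d_1)$ and has $\|y\|_{ss}\ge(1+\beta^3)d_0>d_1$, contrary to optimality.

Hence there is a shortest such extension with $|u_t|>4$ at its last instant. By (\ref{near}) it is consistent with $(0,d')$. Continuing it by the delay equation gives $|y_{t+11}|>4$, and the claim is proved.
\end{proof}

\textit{Remark 2.} Every neighborhood of the pure delay in the space of coefficients with $n=m=11$ contains the plants (\ref{fam}) for all small $\vartheta$. When the disturbance bound is unknown, no such neighborhood admits an exactly $\ell_1$-optimal adaptive controller.

\section{Exponentially long transients}
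\label{exp}

We return to minimum-phase plants and now reveal $\delta^w,\delta^y,\delta^u$ to the controller. Let
\[
0<\delta^u\le\delta^y/10,\qquad\delta:=\delta^y+\delta^u<1 .
\]
Let $N$ be even, and put
\[
\beta=\frac{\delta^u}5\le\frac1{50},\qquad\kappa=\frac{\delta^u\beta^2}{8N}=\frac{(\delta^u)^3}{200N}.
\]
Let $S$ be the set of vectors $s=(s_0,\dots,s_{N-1})\in\{\pm1\}^N$ with $s_{i+N/2}=-s_i$ for $i<N/2$. For $s\in S$ and for $s=0$ define $\xi^s$ by
\[
b^s=1-\frac\beta N\sum_{i=0}^{N-1}s_i\lambda^{2(N-i)},\qquad
G^s=\frac1N\sum_{i=0}^{N-1}(1+\beta s_i)\lambda^{2i},\qquad a^s=1+\lambda b^sG^s .
\]
The orders are $n=4N-1$ and $m=2N+1$. Again $\|G^s\|=1$ and $J=\delta^w/(1-\delta)$. All $\xi^s$ lie in the cube with center $\xi^0$ and half-side $2\beta/N$. On this cube $\|b-1\|\le1/10$, so it is a prior polytope of uniformly minimum-phase plants.

\begin{theorem}
\label{th3}
There is an absolute constant $C_0$ with the following property. Let $L=\lceil C_0N\ln^2(1/\kappa)\rceil$ and $\mu\ge2L$. For every controller there are $s\in S$ and an admissible disturbance such that the output of the plant $\xi^s$ satisfies
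\begin{equation}
\label{low}
\max_{(k-1)L<t\le kL}|y_t|\ge\Big(1-\frac\kappa2\Big)\delta^w\sum_{j=0}^{k-1}(\delta+\kappa)^j
\qquad\text{for }1\le k\le\frac{e^{N/64}}{3L}.
\end{equation}
\end{theorem}

For an exponentially long time, then, the loop behaves as if its uncertainty gain were at least $\delta+\kappa$. The proof hides a random sign vector below the noise level, a device familiar from lower bounds for identification and learning \cite{dtt93,pt94,du20}. What is specific here is that $s$ enters both $b^s$ and $G^s$. Their product contains a term of fixed sign, and a controller that has not guessed $s$ must offset it by an input larger than the optimal one.

\begin{proof}
Give $S$ the uniform distribution and put $\varrho=e^{-N/64}$. We may assume $\varrho<1/2$. Given a history, let $\underline e_t$ be the least number $e$ with $\Pr(e^s_t\le e)>\varrho$. Let $\overline e_t$ be the greatest number $e$ with $\Pr(e^s_t\ge e)>\varrho$. Then $e^s_t\in[\underline e_t,\overline e_t]$ with probability at least $1-2\varrho$. We use two kinds of outputs.

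The \emph{central} output is $y_{t+1}=e^0_t$. It is compatible with every $\xi^s$, because $\|b^s-1\|=\beta$ and $\|b^sG^s-G^0\|\le2\beta$ imply
\begin{equation}
\label{spread}
|e^s_t-e^0_t|\le\beta|u_{t-2N}^t|+2\beta|y_{t-4N+1}^t|\le g_{t+1}.
\end{equation}
Next, if $\delta^w+g_{t+1}\ge R$, then any output in $[\overline e_t-R,\underline e_t+R]$ is compatible with all but a fraction $2\varrho$ of the plants. Thus, after at most $1/(3\varrho)$ outputs of these two kinds, some $\xi^s$ is consistent with the whole history.

Divide time into epochs of length $L$. We prove the following claim. If $\delta^w+g_t\ge R$ throughout an epoch, its outputs can be chosen, of the two kinds above, so that
\begin{equation}
\label{epoch}
\max|y_t|\ge(1-\kappa/2)R,\qquad \delta^y\max|y_t|+\delta^u\max|u_t|\ge(\delta+\kappa)R ,
\end{equation}
with maxima over the epoch. Since $\mu\ge2L$, the claim applies successively with $R_1=\delta^w$ and $R_{k+1}=\delta^w+(\delta+\kappa)R_k$, and this gives (\ref{low}). By scaling, assume $R=1$.

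\emph{Step 1: large signals.}
The first $4N$ outputs of the epoch are central. From then on, return to central outputs for the rest of the epoch as soon as some output of the epoch has modulus at least $9/8$ or the current input has modulus at least 3. If only the second event has occurred, the next output $u_t-(G^0y)_t$ has modulus greater than $9/8$. In both cases (\ref{epoch}) holds, because $\delta^y/8\ge\delta^u+\kappa$.

Assume from now on that neither event occurs. The inputs at the last $2N$ central steps satisfy $|u_t|\le|y_{t+1}|+|(G^0y)_t|<3$. So (\ref{spread}) gives $\overline e_t-\underline e_t\le12\beta<1/2$. The sequence $x=e^0=u-G^0y$ has modulus at most 5 at all instants used below.

\emph{Step 2: rounds.}
The construction proceeds in rounds. Each has a threshold $\eta$, which is $\kappa/4$ in the first round. If $\underline e_t>\eta$, output $\underline e_t+1$. If $\overline e_t<-\eta$, output $\overline e_t-1$. In either case $|y_{t+1}|>1+\eta$, and we start a new round with threshold $2\eta$. By Step 1 every threshold is less than $1/4$, so there are $O(\ln(1/\kappa))$ rounds. While a round is not interrupted in this way,
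\begin{equation}
\label{quiet}
\underline e_t\le\eta,\qquad\overline e_t\ge-\eta ,
\end{equation}
and the output zero is available.

Let $\ell$ be the least integer with $5\beta^\ell\le\kappa/8$. Put $T=2N(\ell+4)$ and $A=1-2\eta\ge1/2$. A round begins with $T$ zero outputs. Then come $T$ steps with output $A$ at even instants and zero at odd instants. At the next even instant $t_0$ the output is zero. At $t_0+2,\dots,t_1=t_0+2N$ it is $A$ again, and at odd instants it remains zero. The round is complete if (\ref{quiet}) holds up to and including $t_1$. The rest of the epoch is then central. All rounds fit into the epoch if $C_0$ is large enough.

We must check that the output $A$ is available. Put $\gamma^s=(G^s-G^0)y$, so that $e^s=b^s(x-\gamma^s)$. By (\ref{quiet}), some $e^s_t$ is at most $\eta$ and some is at least $-\eta$. Hence
\begin{equation}
\label{contr}
|x_t|\le\eta+(1+\beta)\max_{s,\ 0\le i\le N}|\gamma^s_{t-2i}|+\beta\max_{1\le i\le N}|x_{t-2i}| .
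\end{equation}
At odd instants the middle term vanishes after the first $4N$ steps of the round. After $2N\ell$ more steps, $|x_t|\le\eta/(1-\beta)+5\beta^\ell\le1.6\eta$ at odd instants. So $|e^s_t|\le2\eta$ for all $s$ and all odd $t$ from the end of the first $T$ steps. Therefore $A\in[\overline e_t-1,\underline e_t+1]$ at these instants.

\emph{Step 3: a complete round forces a large input.}
Since $\sum s_i=0$, a constant output at even instants gives $\gamma^s=0$ there. As above, $|x_t|\le1.6\eta$ at the $N$ even instants before $t_0$. Put $\gamma=A\beta/N$. The zero at $t_0$ gives
\[
\gamma^s_{t_0+2i}=-\gamma s_i\quad(0\le i<N),\qquad\gamma^s_{t_1}=0 .
\]
By (\ref{contr}) and induction, $|x_{t_0+2i}|\le2(\eta+\gamma)$. Moreover,
\begin{equation}
\label{last}
e^s_{t_1}=u_{t_1}-A-\beta\gamma-\frac\beta N\sum_{i=0}^{N-1}s_ix_{t_0+2i}.
\end{equation}
The constructed history does not depend on $s$. So the sum in (\ref{last}) is a combination of $N/2$ independent signs with fixed coefficients $c_i$, where $|c_i|\le4(\eta+\gamma)$. Hoeffding's inequality \cite{hoe63} states that $\Pr(\sum c_is_i\le-z)\le\exp(-z^2/(2\sum c_i^2))$ for $z>0$. Hence the sum exceeds $-N(\eta+\gamma)/2$ with probability at least $1-\varrho$. By (\ref{quiet}), $e^s_{t_1}\ge-\eta$ with probability greater than $\varrho$. Some $s$ has both properties, and (\ref{last}) gives
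\[
u_{t_1}\ge A-\eta+\beta\gamma-\frac{\beta(\eta+\gamma)}2\ge1-4\eta+\frac{\beta^2}{4N}.
\]
Thus $\delta^u\max|u_t|\ge\delta^u(1-4\eta)+2\kappa$.

If the complete round is the first one, then $\eta=\kappa/4$ and $\max|y_t|\ge A=1-\kappa/2$, so (\ref{epoch}) holds. Otherwise the preceding interruption gave $\max|y_t|>1+\eta/2$. Then (\ref{epoch}) holds because $\delta^y/2\ge4\delta^u$.
\end{proof}

\begin{corollary}
\label{cor}
Under the assumptions of Theorem \ref{th3}, the following statements hold for all sufficiently large even $N$.

1) Fix $\delta^y$ and $\delta^u$. For every controller there are a plant $\xi^s$ and an admissible disturbance such that
\[
|y_t|>\Big(1+\frac{(\delta^u)^3}{800N}\Big)J
\]
at no fewer than $e^{N/65}$ instants.

2) Let $\delta^u=1/20$ and $\delta=1-\kappa/2$, so that $J/\delta^w=O(N)$. For every controller there are a plant $\xi^s$ and an admissible disturbance such that $\sup_t|y_t|\ge J\exp(e^{N/65})$.
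\end{corollary}
\begin{proof}
The sum in (\ref{low}) is at least $(1+\kappa)(1-\delta^{k-1})/(1-\delta)$. For fixed gains, $\delta^{k-1}\le\kappa/8$ in all but $O(\ln N)$ epochs. In those epochs the right-hand side of (\ref{low}) exceeds $(1+\kappa/4)J$. Since $L=O(N\ln^2N)$, the first statement follows. For the second, the sum is at least $(1+\kappa/2)^{k-1}$, and we take the largest permitted $k$.
\end{proof}

\textit{Remark 3.} In the second statement the controller that knows $s$ keeps $|y_t|\le J$ from the first step. By Proposition \ref{prop}, an adaptive controller achieves nearly the same bound in the limit. The steady-state criterion thus conceals a doubly exponential transient.

\textit{Remark 4.} The change of parameters in \cite{sok22} absorbs the control perturbation into the output perturbation. Corollary \ref{cor} shows that neither this nor any other device gives a number of violations polynomial in the order, the memory and $1/\varepsilon$ for all admissible disturbances. The obstacle is a lack of information, so no complexity assumption is involved. This does not contradict the conditional theorem of \cite{sok22}, and we do not decide whether its hypotheses always hold for the particular algorithm proposed there.

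\section{Conclusion}
\label{con}

The exact self-optimization of stochastic adaptive control has no general counterpart in the $\ell_1$ setting. With an unknown disturbance bound, the performance of the known plant can be approached but need not be attainable by a deterministic controller. This happens for two minimum-phase plants under arbitrarily small coprime factor perturbations, where accuracy $\varepsilon$ costs of the order of $1/\varepsilon$ bursts. It also happens without perturbations, for plants arbitrarily close to a pure delay. Even when all bounds are known, a small control perturbation can make accuracy of order $1/N$ unreachable for a time exponential in the order $N$.

These are worst-case statements about specially constructed families, and neither the orders nor the constants have been optimized. The paper does not settle whether exact optimality can fail when the disturbance bound is known, or how the transient grows with the order when the accuracy and the stability margin are both fixed.

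\begin{thebibliography}{99}

\bibitem{grc81} G. C. Goodwin, P. J. Ramadge, and P. E. Caines, ``Discrete time stochastic adaptive control,'' \emph{SIAM J. Control Optim.}, vol. 19, 1981.

\bibitem{gc91} L. Guo and H.-F. Chen, ``The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers,'' \emph{IEEE Trans. Automat. Control}, vol. 36, 1991.

\bibitem{kb82} P. R. Kumar and A. Becker, ``A new family of optimal adaptive controllers for Markov chains,'' \emph{IEEE Trans. Automat. Control}, vol. 27, 1982.

\bibitem{ck98} M. C. Campi and P. R. Kumar, ``Adaptive linear quadratic Gaussian control: the cost-biased approach revisited,'' \emph{SIAM J. Control Optim.}, vol. 36, 1998.

\bibitem{ol87} R. Ortega and R. Lozano-Leal, ``A note on direct adaptive control of systems with bounded disturbances,'' \emph{Automatica}, vol. 23, 1987.

\bibitem{by92} V. A. Bondarko and V. A. Yakubovich, ``The method of recursive aim inequalities in adaptive control theory,'' \emph{Int. J. Adaptive Control Signal Process.}, vol. 6, 1992.

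\bibitem{sok85} V. F. Sokolov, ``Adaptive suboptimal control of a linear system with bounded disturbances,'' \emph{Systems Control Lett.}, vol. 6, 1985.

\bibitem{kp91} M. Khammash and J. B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol. 36, 1991.

\bibitem{sok01} V. F. Sokolov, ``Adaptive $\ell_1$ robust control for SISO system,'' \emph{Systems Control Lett.}, vol. 42, 2001.

\bibitem{sok21} V. F. Sokolov, ``Adaptive optimal tracking of a discrete-time minimum-phase plant under output uncertainty,'' \emph{Autom. Remote Control}, vol. 82, no. 8, pp. 1378--1394, 2021.

\bibitem{sok22} V. F. Sokolov, ``Adaptive optimal $\ell_\infty$-induced robust stabilization of minimum phase SISO plant under bounded disturbance and coprime factor perturbations,'' arXiv:2207.14028, 2022.

\bibitem{sok23} V. F. Sokolov, ``Suboptimal robust stabilization of an unknown autoregressive object with uncertainty and offset external perturbation,'' \emph{Autom. Remote Control}, vol. 84, no. 6, pp. 579--593, 2023.

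\bibitem{tsa97} K. S. Tsakalis, ``Bursting scenaria in adaptive algorithms: performance limitations and some remedies,'' \emph{Kybernetika}, vol. 33, no. 1, pp. 17--40, 1997.

\bibitem{xg00} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Automat. Control}, vol. 45, 2000.

\bibitem{dtt93} M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, ``The sample complexity of worst-case identification of FIR linear systems,'' \emph{Systems Control Lett.}, vol. 20, 1993.

\bibitem{pt94} K. Poolla and A. Tikku, ``On the time complexity of worst-case system identification,'' \emph{IEEE Trans. Automat. Control}, vol. 39, 1994.

\bibitem{ch21} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. Conf. Learning Theory}, 2021.

\bibitem{fg03} A. Feuer and G. C. Goodwin, ``Linear deterministic adaptive control: fundamental limitations?'' \emph{Systems Control Lett.}, vol. 49, pp. 5--8, 2003.

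\bibitem{ho21} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021; arXiv:2103.11055.

\bibitem{ho26} D. Ho, ``Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.

\bibitem{bb75} L. Blum and M. Blum, ``Toward a mathematical theory of inductive inference,'' \emph{Information and Control}, vol. 28, 1975.

\bibitem{mmg92} A. S. Morse, D. Q. Mayne, and G. C. Goodwin, ``Applications of hysteresis switching in parameter adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol. 37, 1992.

\bibitem{du20} S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, ``Is a good representation sufficient for sample efficient reinforcement learning?'' in \emph{Proc. ICLR}, 2020.

\bibitem{hoe63} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

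\end{thebibliography}

\end{document}
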